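\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort]{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{{\cal T}}
\allowdisplaybreaks

\title{Worst-Case Convergence of Q-Value Iteration on the Whole Semidefinite Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Q-value iteration for the discrete-time linear quadratic regulator, started from an arbitrary positive semidefinite matrix. Under stabilizability and detectability, the Bellman operator is shown to be a pseudo contraction on the whole semidefinite cone. The main result concerns the relative error on state-input pairs reachable from the origin, which controls the entire error matrix if the system is controllable. We bound this error independently of the initial matrix, and the only system parameters used are the state dimension $n$, a bound $r\in[1/2,1)$ on the optimal closed-loop spectral radius, and a bound $\mu$ on a detectability gain. The worst-case number of iterations for accuracy $\varepsilon\le1/200$ is determined up to an absolute factor. For the input block of the Q-matrix, it is of order
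\[
(n+\ln(1+\mu))\min\{n/\varepsilon,h\}+h\ln(1+1/(h\varepsilon)),
\]
where $h=1/(1-r)$, so it stays bounded as $r\to1$. For $n\ge2$, the worst-case number of iterations after which all greedy gains are stabilizing is of order $(n+\ln(1+\mu))h$.
\end{abstract}

\section{Introduction}
For the linear quadratic regulator (LQR), value iteration is the Riccati recursion, and its convergence is classical~\cite{caines,bertsekas}. Lee~\cite{lee} studied its Q-function form, Q-value iteration (Q-VI), under stabilizability and detectability. His main theorem concerns initial matrices $P\succeq P^*$, where $P^*$ is the optimal Q-matrix. It states that on this cone the Bellman operator is a pseudo contraction in a weighted norm, with a factor arbitrarily close to the squared spectral radius of the optimal closed loop. For other initial matrices he obtains asymptotic convergence. Song, Wu and Iannelli~\cite{song} added a neighborhood of $P^*$ to the region of contraction.

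Global exponential estimates are known in other forms. For a positive definite state weight, they follow from relaxed dynamic programming~\cite{lincoln,zhang} or from contraction in an invariant metric~\cite{leelim,krauth}. For the zero initial matrix, the closed-loop rate appears in the analysis of doubling algorithms~\cite{linxu}. The closest work is that of Del Moral and Horton~\cite{delmoral}. For controllable and observable systems, they obtain the closed-loop rate from every initial matrix, together with estimates that are uniform in that matrix. The constants in these results involve condition numbers, Gramians or transient norms of the particular system. Such quantities can be arbitrarily large for a given dimension and spectral radius, and a geometric bound degenerates when the spectral radius approaches one. How many iterations does Q-VI actually need in the worst case, and what does this number depend on?

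This paper answers the question up to an absolute factor. We first extend the pseudo contraction property to all $P\succeq0$ under the assumptions of~\cite{lee} (Theorem~\ref{thm:contraction}). The one-step factor is necessarily larger in general, but the asymptotic rate is retained. We then consider the relative error on reachable state-input pairs. Its worst case over all initial matrices, and over all problems with given bounds on the closed-loop spectral radius and on a detectability gain, is identified exactly with two scalar extremal problems (Theorem~\ref{thm:exact}). This yields bounds that contain neither the initial matrix nor any condition number, one of which does not contain the spectral radius either (Theorem~\ref{thm:uniform}). The main result, Theorem~\ref{thm:main}, shows that the resulting iteration count has the optimal order in all parameters simultaneously. Finally, we determine the order of the time after which the greedy gains are stabilizing (Theorem~\ref{thm:greedy}). To our knowledge, matching bounds of this kind have not been given before. Two of the tools are borrowed from function theory: an estimate for powers of contractions in the manner of~\cite{ptak,szehr}, and a polynomial of Hal\'asz~\cite{halasz}, used as in the inequalities for exponential sums of K\'os~\cite{kos} and Denisov (see~\cite{erdelyi}).

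{\bf Notation}: ${\mathbb S}^n_+$ is the cone of symmetric positive semidefinite $n\times n$ matrices, and $\preceq$ is the associated order; $\rho(\cdot)$ is the spectral radius; $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the spectral norm. For $W\succ0$, we put $\|M\|_W:=\|W^{-1/2}MW^{-1/2}\|$. For a real sequence $f=(f_l)_{l\ge0}$, we write $f[s,t):=\sum_{s\le l<t}f_l^2$.

\section{Problem Formulation and Preliminaries}
Consider the system $x_{t+1}=Ax_t+Bu_t$ with $x_t\in{\mathbb R}^n$, $u_t\in{\mathbb R}^m$, and the cost
\[
\sum_{t\ge0}\gamma^tv_t^T\Lambda v_t,\qquad
v_t=\begin{bmatrix}x_t\\u_t\end{bmatrix},\quad
\Lambda=\begin{bmatrix}Q&0\\0&R\end{bmatrix},
\]
where $\gamma\in(0,1]$. The standing assumption is that of~\cite{lee}.
\begin{assumption}\label{as}
$R\succ0$, $Q=C^TC$, $(A,B)$ is stabilizable, and $(A,C)$ is detectable.
\end{assumption}
Replacing $(A,B)$ by $(\gamma^{1/2}A,\gamma^{1/2}B)$ removes the discount factor, preserves Assumption~\ref{as}, and leaves the Bellman operator unchanged. We therefore take $\gamma=1$. In the discounted case, trajectories and stability refer to the rescaled pair.

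For $P\in{\mathbb S}^{n+m}_+$, define $X(P)\in{\mathbb S}^n_+$ by $x^TX(P)x=\min_uv^TPv$. The Bellman operator is
\[
\T(P):=\Lambda+[A\ \ B]^TX(P)[A\ \ B].
\]
It is monotone, and it agrees with the operator of~\cite{lee} wherever the latter is defined. Q-VI generates $P_k=\T^k(P)$. Under Assumption~\ref{as}, $\T$ has a unique fixed point $P^*\succeq0$, the matrix $X^*=X(P^*)$ is the stabilizing solution of the Riccati equation, and $F^*=-(P^*_{22})^{-1}(P^*_{12})^T$ is the optimal gain. Here the blocks are those of the partition $v=(x,u)$. Put
\begin{gather*}
H:=P^*_{22},\quad E:=A+BF^*,\quad D:=BH^{-1/2},\\
G_k:=\sum_{0\le l<k}E^lDD^T(E^l)^T,\quad G:=G_\infty .
\end{gather*}
We have $\rho(E)<1$. In the input variable $w:=H^{1/2}(u-F^*x)$,
\begin{equation}\label{eq:square}
Ax+Bu=Ex+Dw,\qquad v^TP^*v=x^TX^*x+|w|^2 .
\end{equation}
Let $\Delta_k:=X(P_k)-X^*$. Then
\begin{equation}\label{eq:QX}
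v^T(P_{k+1}-P^*)v=(Ex+Dw)^T\Delta_k(Ex+Dw).
\end{equation}
Adding the second identity in~\eqref{eq:square}, minimizing over $w$ and iterating gives the standard representation
\begin{equation}\label{eq:rep}
x^T\Delta_kx=\min_{w_0,\ldots,w_{k-1}}\Big\{\sum_{t<k}|w_t|^2+x_k^T\Delta_0x_k\Big\},
\end{equation}
where $x_0=x$ and $x_{t+1}=Ex_t+Dw_t$.

By a \emph{path of length $j$} we mean a trajectory with $x_0=0$ and inputs $u_0,\ldots,u_{j-1}$ that are not all zero. By~\eqref{eq:square}, the cost of the path followed by its optimal continuation is
\begin{equation}\label{eq:J}
J:=\sum_{t<j}v_t^T\Lambda v_t+x_j^TX^*x_j=\sum_{t<j}|w_t|^2>0 .
\end{equation}
The \emph{detectability gain} $\mu^*$ is the least constant such that $x_j^TX^*x_j\le\mu^*\sum_{t<j}v_t^T\Lambda v_t$ for all paths of all lengths.
\begin{lemma}\label{lem:mu}
The gain $\mu^*$ is finite, and $\rho(X^*G)=\mu^*/(1+\mu^*)$.
\end{lemma}
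\begin{proof}
Choose $S$ with $\rho(A+SC)<1$ and write $x_{t+1}=(A+SC)x_t+Bu_t-SCx_t$. The Cauchy--Schwarz inequality gives $|x_j|^2\le c\sum_{t<j}(|u_t|^2+|Cx_t|^2)$ with $c$ independent of the path, so $\mu^*<\infty$. By~\eqref{eq:J}, $\mu^*/(1+\mu^*)$ is the supremum of $x_j^TX^*x_j/\sum_{t<j}|w_t|^2$, which equals $\sup_j\rho(X^*G_j)=\rho(X^*G)$.
\end{proof}

The next lemma turns inequalities between Gramians into bounds on the error.
\begin{lemma}\label{lem:gram}
Let $P\succeq0$ and $a,b\ge0$, and let $Y,Z$ be matrices with $n$ rows. Put $\Gamma=E^kYY^T(E^k)^T$.
\begin{enumerate}
\item If $\Gamma\preceq aG_k$, then $Y^T\Delta_kY\preceq aI$.
\item If $\Delta_0\succeq-ZZ^T$, $Z^TG_kZ\preceq I$ and $Z^T\Gamma Z\preceq b(I-Z^TG_kZ)$, then $Y^T\Delta_kY\succeq-bI$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $x=Yy$ in~\eqref{eq:rep}. Then $x_k=E^kYy+{\cal R}{\bf w}$, where ${\bf w}$ stacks the inputs and ${\cal R}{\cal R}^T=G_k$.

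In case 1), Douglas' lemma~\cite{douglas} gives $E^kY={\cal R}M$ with $\|M\|^2\le a$. The input ${\bf w}=-My$ yields $x_k=0$ at a cost of at most $a|y|^2$.

In case 2), for every $b'>b$, the matrix $Z^T[E^kY/\sqrt{b'}\ \ {\cal R}]$ has norm at most one. Hence $|Z^Tx_k|^2\le b'|y|^2+|{\bf w}|^2$ for all ${\bf w}$, and the minimum in~\eqref{eq:rep} is at least $-b'|y|^2$. Let $b'\downarrow b$.
\end{proof}
Since $X(P)\succeq0$, Lemma~\ref{lem:mu} shows that $Z=(X^*)^{1/2}$ always satisfies the first two conditions in 2).

We also need an estimate of a known type~\cite{ptak,szehr}. A proof is included in Appendix~\ref{app:power}.
\begin{lemma}\label{lem:power}
Let $M$ be an $n\times n$ matrix with $\|M\|\le1$ and $\rho(M)\le r<\xi<1$. Then, for all $k\ge0$,
\[
\|M^k\|\le\xi^k\Big(\frac{1-r\xi}{\xi-r}\Big)^n .
\]
\end{lemma}

\section{Value Iteration}
We begin with the pseudo contraction property. Fix $\vartheta$ with $\rho(X^*G)<\vartheta<1$, which is possible by Lemma~\ref{lem:mu}. Choose $\Sigma\succ0$ and $\beta\in(0,1)$ such that
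\begin{equation}\label{eq:Sigma}
E\Sigma E^T+DD^T\preceq\beta\Sigma,\qquad X^*\preceq\vartheta\Sigma^{-1}.
\end{equation}
Such a pair exists. Indeed, $\Sigma=G+\eta\sum_{l\ge0}E^l(E^l)^T$ satisfies $E\Sigma E^T+DD^T=\Sigma-\eta I$, and $\rho(X^*\Sigma)\le\vartheta$ for small $\eta>0$. Define $W\succ0$ and $s_k$ by
\[
v^TWv=x^T\Sigma^{-1}x+|w|^2,\qquad s_k=\|\Sigma^{-1/2}E^k\Sigma^{1/2}\| .
\]
Note that $s_k\le s_0=1$.
\begin{theorem}[Global pseudo contraction]\label{thm:contraction}
For every $P\succeq0$ and $k\ge0$,
\[
\|\T^{k+1}(P)-P^*\|_W\le\frac{\beta s_k^2}{1-\vartheta+\vartheta s_k^2}\,\|P-P^*\|_W .
\]
In particular, $\|\T(P)-P^*\|_W\le\beta\|P-P^*\|_W$. If $P\succeq P^*$, then the denominator can be replaced by one.
\end{theorem}
\begin{proof}
Let $t=\|P-P^*\|_W$ and $M=\Sigma^{-1/2}E^k\Sigma^{1/2}$. Choosing $w=0$ gives $\Delta_0\preceq t\Sigma^{-1}$. Choosing zero inputs in~\eqref{eq:rep} then gives $\Delta_k\preceq ts_k^2\Sigma^{-1}$. If $P\succeq P^*$, we also have $\Delta_k\succeq0$.

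For the general lower bound, note that $\Delta_0\succeq-X^*\succeq-\vartheta\Sigma^{-1}$. If $t\le1$, then
\[
v^TPv\ge x^T(X^*-t\Sigma^{-1})x+(1-t)|w|^2
\]
shows that $\Delta_0\succeq-t\Sigma^{-1}$ as well. Thus $\Delta_0\succeq-ZZ^T$ with $Z=\sqrt{\tau}\,\Sigma^{-1/2}$ and $\tau=\min\{t,\vartheta\}$. Iterating~\eqref{eq:Sigma} gives $G_k\preceq\Sigma-E^k\Sigma(E^k)^T$, so
\[
I-Z^TG_kZ\succeq(1-\tau)I+\tau MM^T .
\]
For $Y=\Sigma^{1/2}$ we have $Z^T\Gamma Z=\tau MM^T$, and $MM^T\preceq s_k^2I$. Lemma~\ref{lem:gram} therefore gives $\Delta_k\succeq-b\Sigma^{-1}$ with
\[
b=\frac{\tau s_k^2}{1-\tau+\tau s_k^2}\le\frac{ts_k^2}{1-\vartheta+\vartheta s_k^2}.
\]
Finally, \eqref{eq:Sigma} implies $|\Sigma^{-1/2}(Ex+Dw)|^2\le\beta v^TWv$, and the claim follows from~\eqref{eq:QX}.
\end{proof}

By Lemma~\ref{lem:power}, $s_k^2\le\epsilon^{-2n}(\rho(E)+\epsilon)^{2k}$ whenever $0<\epsilon<1-\rho(E)$. Hence the rate of~\cite{lee} holds from every $P\succeq0$, with an explicit constant. The use of detectability in place of a positive definite weight is in the spirit of~\cite{grimm}.

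Theorem~\ref{thm:contraction} still involves the initial error, and it says little when $\rho(E)$ is close to one. To remove both limitations, we measure the error along paths. For $j\ge1$, let
\[
e_j(P):=\sup_{\text{paths of length }j}\frac{|v_{j-1}^T(P-P^*)v_{j-1}|}{J},
\]
and let $e_\infty:=\sup_je_j$. Since $J=\sum_{t<j-1}v_t^T\Lambda v_t+v_{j-1}^TP^*v_{j-1}$, the number $e_j(P)$ is the largest relative error in the cost of a path when $P$ is used in place of $P^*$. In particular, $e_1(P)=\|P_{22}-P^*_{22}\|_{P^*_{22}}$ is the relative error of the input block. By~\eqref{eq:QX} and~\eqref{eq:J}, for $1\le j\le\infty$,
\begin{equation}\label{eq:ej}
e_j(P_{k+1})=\|G_j^{1/2}\Delta_kG_j^{1/2}\| .
\end{equation}
If $(A,B)$ is controllable and $j\ge n$, then $G_j\succ0$, and $e_j$ controls the whole error matrix:
\[
\pm(P_{k+1}-P^*)\preceq e_j(P_{k+1})\,[A\ \ B]^TG_j^{-1}[A\ \ B].
\]
Otherwise $e_j$ sees only the reachable part of the system. Some such restriction is needed for a bound that is independent of $P$, since $B=0$ gives $\Delta_k=(A^k)^T\Delta_0A^k$.

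From now on, fix $n\ge1$, $r\in[1/2,1)$ and $\mu\ge0$, and put
\[
h=\frac1{1-r},\qquad L=\ln(1+\mu),\qquad\theta=\frac{\mu}{1+\mu}.
\]
We often use $h\ge2$ and $1/h\le\ln(1/r)\le2/h$. Let ${\cal S}(n,r,\mu)$ be the class of all problems with $n$ states and any number of inputs that satisfy Assumption~\ref{as}, $\rho(E)\le r$ and $\mu^*\le\mu$.

Let ${\cal E}(n,r)$ be the set of real sequences that satisfy a recurrence $\sum_{i=0}^nq_if_{l+i}=0$, $l\ge0$, where $q(z)=\sum_iq_iz^i$ is real and monic of degree $n$, with all zeros in $|z|\le r$. Recurrences of lower order are included, since $q$ may be multiplied by a power of $z$. Let $a_{k,j}\in[0,\infty]$ and $b_{k,j}\in[0,1]$ be the least constants such that, for all $f\in{\cal E}(n,r)$,
\begin{align}
f[k,k+j)&\le a_{k,j}\,f[0,k),\label{eq:a}\\
\mu f[k,k+j)&\le b_{k,j}\big(f[0,\infty)+\mu f[k,\infty)\big).\label{eq:b}
\end{align}
Here $a_{k,j}=\infty$ means that no finite constant works. Every such sequence arises in an LQR problem of the class.

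\begin{lemma}[Realization]\label{lem:real}
Let $0\ne f\in{\cal E}(n,r)$ and $c\ge-\theta/f[0,\infty)$. There are a controllable single-input problem in ${\cal S}(n,r,\mu)$, a vector $d$ with $f_l=d^TE^lD$, and an initial matrix $P\succeq0$ such that
\begin{equation}\label{eq:rankone}
\Delta_k=\frac{c}{1+cf[0,k)}\,(E^k)^Tdd^TE^k,\qquad k\ge0 .
\end{equation}
If $c\ge0$, then $P\succeq P^*$.
\end{lemma}
\begin{proof}
Take a controllable single-input pair $(E,D)$ whose characteristic polynomial is the polynomial $q$ of $f$. Choose the basis in which its Gramian is $I$, so that $EE^T+DD^T=I$. By controllability, $f_l=d^TE^lD$ for some $d$, and $|d|^2=f[0,\infty)$. Since $\|[E\ \ D]\|=1$,
\[
\ell(x,w):=w^2+\theta|x|^2-\theta|Ex+Dw|^2\ge(1-\theta)w^2 .
\]
Completing the square gives $\ell=x^TQx+R(w+Fx)^2$ with $R>0$ and $Q\succeq0$. Put $u=w+Fx$, $B=D$ and $A=E-DF$. The pair $(A,B)$ is controllable.

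To check detectability, let $Ax=\lambda x$ and $Qx=0$ with $x\ne0$. For the real and the imaginary part of $x$, the input $u=0$ gives $\ell=0$ and hence $w=0$. Thus $Fx=0$, so $Ex=\lambda x$ and $|\lambda|<1$.

The identity $\ell+\theta|Ax+Bu|^2=\theta|x|^2+w^2$ now shows that $X^*=\theta I$, $F^*=F$ and $H=1$. Hence $E$ and $D$ have their previous meaning, $G=I$, and $\mu^*=\mu$ by Lemma~\ref{lem:mu}. Define $P$ by $v^TPv=v^TP^*v+c(d^Tx)^2$. Then $P\succeq0$, $\Delta_0=cdd^T$ and $1+cf[0,k)\ge1-\theta>0$. Formula~\eqref{eq:rankone} follows from~\eqref{eq:rep} and
\[
\min_{\bf w}\{|{\bf w}|^2+c(y+g^T{\bf w})^2\}=\frac{cy^2}{1+c|g|^2},
\]
applied with $y=d^TE^kx$ and $g=(f_{k-1},\ldots,f_0)^T$.
\end{proof}

\begin{theorem}[Exact worst case]\label{thm:exact}
Let $k\ge0$ and $1\le j\le\infty$. For every problem in ${\cal S}(n,r,\mu)$ and every $P\succeq0$,
\[
-b_{k,j}I\preceq G_j^{1/2}\Delta_kG_j^{1/2}\preceq a_{k,j}I .
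\]
Neither constant can be decreased, even among controllable single-input problems. Hence the supremum of $e_j(P_{k+1})$ over the class and over $P\succeq0$ equals $\max\{a_{k,j},b_{k,j}\}$.
\end{theorem}
\begin{proof}
By the Cayley--Hamilton theorem, for any $d\in{\mathbb R}^n$, each of the $m$ entries of $d^TE^lD$ forms a sequence in ${\cal E}(n,r)$. Let $\Gamma=E^kG_j(E^k)^T$. Summing~\eqref{eq:a} and~\eqref{eq:b} over the entries gives
\[
\Gamma\preceq a_{k,j}G_k,\qquad
\mu\Gamma\preceq b_{k,j}\big((1+\mu)G-\mu G_k\big).
\]
Let $Z=(X^*)^{1/2}$. Lemma~\ref{lem:mu} gives $(1+\mu)Z^TGZ\preceq\mu I$. For $\mu>0$ it follows that $Z^T\Gamma Z\preceq b_{k,j}(I-Z^TG_kZ)$. For $\mu=0$ the same holds because $Z^T\Gamma Z\preceq Z^TGZ=0$. Both bounds now follow from Lemma~\ref{lem:gram} with $Y=G_j^{1/2}$.

In the problem of Lemma~\ref{lem:real}, the matrix $G_j^{1/2}\Delta_kG_j^{1/2}$ has the eigenvalue $cf[k,k+j)/(1+cf[0,k))$. As $c\to\infty$, this tends to the ratio in~\eqref{eq:a}. For $c=-\theta/f[0,\infty)$, it is the negative of the ratio in~\eqref{eq:b}. Taking suprema over $f$ proves the sharpness.
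\end{proof}

It remains to estimate the two constants. The following lemma is proved in Appendix~\ref{app:seq}.
\begin{lemma}\label{lem:seq}
Every $f\in{\cal E}(n,r)$ satisfies
\begin{align}
f[k,\infty)&\le10^ne^{-k/h}f[0,\infty),&&k\ge0,\label{eq:tail}\\
f[0,k+1)&\le e^{8n^2/k}f[0,k),&&k\ge n,\label{eq:growth}\\
f_k^2&\le h^{-1}e^{8n-k/h}f[0,\infty),&&k\ge2nh.\label{eq:point}
\end{align}
\end{lemma}

\begin{theorem}[Uniform bounds]\label{thm:uniform}
For $k\ge n$ and finite $j$,
\begin{equation}\label{eq:gapfree}
a_{k,j}\le e^{8n^2j/k}-1,\qquad b_{k,j}\le1-e^{-njL/(k+j)} .
\end{equation}
For $k\ge3nh$ and $1\le j\le\infty$, with $\omega:=\min\{j/h,1\}$,
\begin{equation}\label{eq:exp}
\max\{a_{k,j},b_{k,j}\}\le\omega\,e^{9n+L-k/h}.
\end{equation}
In particular, for every problem satisfying Assumption~\ref{as}, every $P\succeq0$ and every $k\ge n$,
\begin{equation}\label{eq:block}
(1+\mu^*)^{-n/(k+1)}P^*_{22}\preceq(P_{k+1})_{22}\preceq e^{8n^2/k}P^*_{22}.
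\end{equation}
\end{theorem}
\begin{proof}
The bound on $a_{k,j}$ in~\eqref{eq:gapfree} follows by applying~\eqref{eq:growth} $j$ times.

For the bound on $b_{k,j}$, fix $q$, and equip the $n$-dimensional solution space of its recurrence with the $\ell^2$ inner product. Let $M_l$ be the operator on this space with quadratic form $f[0,\infty)+\mu f[l,\infty)$. Then $M_0=(1+\mu)I$ and $M_l\succeq M_{l+1}\succeq I$. The form of $M_l-M_{l+1}$ is $\mu f_l^2$, which has rank at most one. Hence
\[
\frac{\det M_{l+1}}{\det M_l}=1-\delta_l,\qquad
\delta_l=\max_{f\ne0}\frac{\mu f_l^2}{f[0,\infty)+\mu f[l,\infty)} .
\]
Deleting the first term of a solution gives another solution and does not increase $f[0,\infty)$. Therefore $\delta_{l+1}\le\delta_l$. The factors $1-\delta_l$, $0\le l<k+j$, are thus nondecreasing, and their product is at least $e^{-nL}$. The last $j$ of them give
\[
\det(M_k^{-1}M_{k+j})\ge e^{-njL/(k+j)} .
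\]
All eigenvalues of $M_k^{-1}M_{k+j}$ lie in $(0,1]$, so each is at least this determinant. It follows that $M_k-M_{k+j}\preceq(1-e^{-njL/(k+j)})M_k$, which is~\eqref{eq:b} with the asserted constant.

Now let $k\ge3nh$. Since $10e^{-3}<1/2$, \eqref{eq:tail} gives
\begin{equation}\label{eq:half}
f[0,\infty)\le2f[0,k).
\end{equation}
Using~\eqref{eq:point} if $j\le h$ and~\eqref{eq:tail} otherwise, we get $f[k,k+j)\le\omega e^{8n-k/h}f[0,\infty)$. Both constants are therefore at most $\max\{2,\mu\}\,\omega e^{8n-k/h}$, and $\max\{2,\mu\}\le e^{n+L}$.

Finally, \eqref{eq:block} is Theorem~\ref{thm:exact} combined with~\eqref{eq:gapfree}, for $j=1$, $\mu=\mu^*$ and $r=\max\{\rho(E),1/2\}$.
\end{proof}

The upper bound in~\eqref{eq:block} depends on nothing but $n$ and $k$. As $\mu\to0$, the bound on $b_{k,1}$ reduces to $f_k^2\le nf[0,\infty)/(k+1)$, a discrete counterpart of the pointwise Nikolskii inequality for exponential sums (see~\cite{erdelyi}). The determinant argument is what makes the dependence on $\mu$ logarithmic.

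We can now state the main result. Let $N_j(\varepsilon)$ be the least integer $N\ge0$ such that $e_j(P_{k+1})\le\varepsilon$ for all $k\ge N$, all problems in ${\cal S}(n,r,\mu)$ and all $P\succeq0$.
\begin{theorem}[Iteration complexity]\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. For all $n\ge1$, $r\in[1/2,1)$, $\mu\ge0$, $1\le j\le\infty$ and $0<\varepsilon\le1/200$,
\[
c_0\Psi\le N_j(\varepsilon)\le17\Psi,
\]
where $\omega=\min\{j/h,1\}$ and
\[
\Psi=(n+L)\min\Big\{\frac{nj}{\varepsilon},h\Big\}+h\ln\Big(1+\frac{\omega}{\varepsilon}\Big).
\]
The lower bound already holds for controllable single-input problems.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:exact}, $N_j(\varepsilon)$ is the least $N$ such that $\max\{a_{k,j},b_{k,j}\}\le\varepsilon$ for all $k\ge N$. It does not change when the class is restricted to controllable single-input problems.

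If $nj/\varepsilon\le h$, then $k\ge(16n+L)nj/\varepsilon$ suffices by~\eqref{eq:gapfree}. Otherwise, $k\ge h(9n+L+\ln(1+\omega/\varepsilon))$ suffices by~\eqref{eq:exp}. Hence $N_j(\varepsilon)\le16\Psi+1\le17\Psi$. The lower bound comes from three families of sequences, which are given in Appendix~\ref{app:lower}.
\end{proof}

For finite $j$, the worst case over all spectral radii is of order $nj(n+L)/\varepsilon$. Thus a vanishing spectral gap cannot make Q-VI arbitrarily slow in this error measure. For $j=\infty$, the order is $(n+L+\ln(1/\varepsilon))h$. The asymptotic rate accounts only for the last of these three terms. The first is a transient that occurs even for $P\succeq P^*$, and the second is the price of starting outside that cone. The leading constant of the transient can be found exactly; the proof is in Appendix~\ref{app:cutoff}.
\begin{proposition}\label{prop:cutoff}
For fixed $r\in[1/2,1)$, $\mu\ge0$ and $\varepsilon\in(0,1)$,
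\[
\lim_{n\to\infty}\frac{N_\infty(\varepsilon)}{n}=\frac{1+r}{1-r}.
\]
\end{proposition}

\section{Greedy Policies}
The gain produced by Q-VI is
\[
F_{k+1}:=-(P_{k+1})_{22}^{-1}(P_{k+1})_{12}^T .
\]
It is well defined because $(P_{k+1})_{22}\succeq R$, and it is the receding horizon gain for the terminal weight $X(P)$. Such gains need not be stabilizing~\cite{bitmead}. Sufficient horizons that depend on the system can be found, for example, in~\cite{grimm}. Let $N_{\rm s}$ be the least integer $N\ge0$ such that $\rho(A+BF_{k+1})<1$ for all $k\ge N$, all problems in ${\cal S}(n,r,\mu)$ and all $P\succeq0$. This quantity involves no choice of norm and no restriction to reachable states.

\begin{theorem}[Stabilization time]\label{thm:greedy}
Consider a problem in ${\cal S}(n,r,\mu)$ and any $P\succeq0$. Let $k\ge(11n+L)h$ and $\zeta=5e^{9n+L-k/h}$. Then $F_{k+1}$ is stabilizing, and any path continued with the gain $F_{k+1}$ has total cost at most $J/(1-\zeta^2)$. Moreover, for $n\ge2$,
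\[
\tfrac1{36}(n+L)h\le N_{\rm s}\le12(n+L)h .
\]
\end{theorem}
\begin{proof}
By~\eqref{eq:square} and~\eqref{eq:QX}, the greedy input is the unique solution of $w=-D^T\Delta_k(Ex+Dw)$. Put $K_l=D^T\Delta_kE^lD$, and note that $I+K_0\succ0$. For $|z|\ge1$, the equation $Ex+Dw=zx$ is equivalent to $zx=\sum_{l\ge0}z^{-l}E^lDw$. Hence such a $z$ is an eigenvalue of $A+BF_{k+1}$ if and only if
\begin{equation}\label{eq:return}
\det\Big(I+\sum_{l\ge0}K_lz^{-l}\Big)=0 .
\end{equation}

\emph{Upper bound.} Fix $l\ge0$ and let $Y=[D\ \ e^{l/(2h)}E^lD]$. By~\eqref{eq:point}, the matrix $\Gamma$ of Lemma~\ref{lem:gram} satisfies $\Gamma\preceq\eta G$ with $\eta=2h^{-1}e^{8n-k/h}$. By~\eqref{eq:half}, $G\preceq2G_k$. For $Z=(X^*)^{1/2}$, we have $Z^TGZ\preceq\theta I$ and $I-Z^TG_kZ\succeq(1-\theta)I$. Lemma~\ref{lem:gram} thus gives $\|Y^T\Delta_kY\|\le\max\{2,\mu\}\eta$. The off-diagonal block yields
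\[
\|K_l\|\le2h^{-1}e^{9n+L-k/h}e^{-l/(2h)} .
\]
Since $\sum_le^{-l/(2h)}\le1+2h\le5h/2$, we get $\sum_l\|K_l\|\le\zeta\le5e^{-2}<1$. This excludes~\eqref{eq:return}, and $N_{\rm s}\le12(n+L)h$ follows.

If a path of length $j$ is continued with $F_{k+1}$, then $x_t\to0$, and the total cost is $J'=\sum_{t\ge0}|w_t|^2<\infty$. For $t\ge j$ we have $w_t=-\sum_{l=0}^tK_lw_{t-l}$. Young's inequality gives $J'-J\le\zeta^2J'$.

\emph{Lower bound.} In the problem of Lemma~\ref{lem:real}, $K_l=cf_kf_{k+l}/(1+cf[0,k))$. The left side of~\eqref{eq:return} is positive for large real $z$. By the intermediate value theorem, $F_{k+1}$ is not stabilizing if
\begin{equation}\label{eq:unstable}
1+c\Big(f[0,k)+f_k\sum_{l\ge k}f_l\Big)\le0 .
\end{equation}
Let $n\ge2$, $\delta=(h-1)/2\ge h/4$ and $1\le k\le(n-1)h/10$. Take $f_l=l^{n-2}r^l(l-k-\delta)$, with $0^0=1$. We have $\sum_{t\ge0}r^t(t-\delta)=h\delta$, and $(k+t)^{n-2}$ is nondecreasing in $t$. Hence $\sum_{l\ge k}f_l\ge r^k(k+\delta)^{n-2}h\delta$, so
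\[
f_k\sum_{l\ge k}f_l\le-hf_k^2 .
\]
On the other hand, for $1\le i\le k$,
\begin{align*}
f_{k-i}^2/f_k^2&=(1-i/k)^{2(n-2)}r^{-2i}(1+i/\delta)^2\\
&\le e^{2-2i(n-1)/k+12i/h}\le e^{2-8i/h}.
\end{align*}
Thus $f[0,k)\le(e^2/8)hf_k^2<hf_k^2$, and~\eqref{eq:unstable} holds for large $c>0$. For $k=0$ the same conclusion holds with $f_l=r^l(l-\delta)$. Consequently $N_{\rm s}\ge1$ and $N_{\rm s}\ge(n-1)h/10\ge nh/20$.

Next take $f_l=r^l$ and $c=-\theta(1-r^2)$. Then~\eqref{eq:unstable} reads $\mu r^{2k+1}\ge1$. For $\mu\ge1$ this gives $3N_{\rm s}\ge2N_{\rm s}+1\ge(h/2)\ln\mu$. Since $L\le n/2+\max\{\ln\mu,0\}$, the two estimates imply $(n+L)h\le36N_{\rm s}$.
\end{proof}

The policy iteration map ${\cal H}$ of~\cite{lee} satisfies $P^*\preceq{\cal H}^k(P)\preceq\T^k(P)$ when $P$ is the Q-matrix of a stabilizing gain. The upper bounds on the error therefore pass to policy iteration. We make no claim of optimality for that algorithm.

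\section{Example}
Let $n=m=1$, $A=B=R=1$ and $Q=\delta^2/(1+\delta)$ with $0<\delta\le1$. Then
\[
X^*=\delta,\qquad E=D^2=\frac1{1+\delta},\qquad\mu^*=1+\delta .
\]
For $P\succeq P^*$, the geometric bound $\Delta_k\le E^{2k}\Delta_0$ needs of the order of $1/\delta$ iterations to certify that the error has been halved. In contrast, \eqref{eq:block} gives
\[
3^{-1/(k+1)}\le\frac{1+X(P_k)}{1+X^*}\le e^{8/k}
\]
for all $k\ge1$, all $P\succeq0$ and all $\delta\in(0,1]$.

Now let $\delta=1$, so that $\rho(E)^2=1/4$, and consider
\[
P^*=\begin{bmatrix}3/2&1\\1&2\end{bmatrix},\qquad
P=\begin{bmatrix}1/6&-1/3\\-1/3&2/3\end{bmatrix}\succeq0 .
\]
Here $X(P)=0$, and so $\T(P)-P^*=\frac34(P-P^*)$. No norm can therefore give a global one-step factor below $3/4$. In particular, the one-step factor of~\cite{lee} does not extend to the whole cone. Theorem~\ref{thm:contraction} with $\Sigma=\vartheta\uparrow1$ gives $\beta=1/4+1/(2\Sigma)\downarrow3/4$, which is best possible for this example.

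\section*{Conclusion}
Under stabilizability and detectability, Q-VI is a pseudo contraction on the whole semidefinite cone. Its relative error on reachable pairs can be bounded without reference to the initial matrix, and for paths of bounded length, without reference to the spectral gap. For $r\ge1/2$, we have determined up to absolute factors the worst-case number of iterations needed for accuracy $\varepsilon\le1/200$ and, when $n\ge2$, for stabilization. The absolute constants have not been optimized. Extensions to switched and stochastic systems are left for future work.

\appendices

\section{Proof of Lemma~\ref{lem:power}}\label{app:power}
Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $M$, and let ${\cal B}(z)=\prod_i(z-\lambda_i)/(1-\bar\lambda_iz)$. Then ${\cal B}(M)=0$. Von Neumann's inequality gives $\|M^k\|\le\|z^k-{\cal B}g\|_\infty$ for every $g$ in the Hardy space $H^\infty$ of the unit disc. By the duality formula for the distance to $H^\infty$~\cite[Ch.~IV]{garnett}, the infimum over $g$ equals
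\[
\sup_{\|\phi\|_{H^1}\le1}\Big|\frac1{2\pi}\oint_{|z|=1}\frac{z^k\phi(z)}{{\cal B}(z)}\,dz\Big| .
\]
Move the contour to $|z|=\xi$. On this circle the mean of $|\phi|$ is at most one, and each factor of ${\cal B}$ has modulus at least
\[
\frac{\xi-|\lambda_i|}{1-|\lambda_i|\xi}\ge\frac{\xi-r}{1-r\xi}.
\]
The bound follows. \hfill$\square$

\section{Proof of Lemma~\ref{lem:seq}}\label{app:seq}
Let $q$ be the polynomial of $f$, with zeros $\lambda_1,\ldots,\lambda_n$. On the solution space of the recurrence, with the $\ell^2$ norm, the left shift is a contraction with characteristic polynomial $q$. Apply Lemma~\ref{lem:power} with $\xi=\sqrt r$. Since $r\ge1/2$,
\[
\frac{1-r\xi}{\xi-r}=1+\xi+\xi^{-1}<\sqrt{10},
\]
and~\eqref{eq:tail} follows from $r\le e^{-1/h}$.

Hal\'asz~\cite{halasz} proved that for every $d\ge1$ there is a monic polynomial $p_d$ of degree $d$ with $p_d(1)=0$ and $|p_d|\le e^{2/d}$ on the unit circle; see also~\cite{totik}. The reversed polynomial $\tilde p(z)=z^dp_d(1/z)$ satisfies $\tilde p(0)=1$, $\tilde p(1)=0$ and $|\tilde p|\le e^{2/d}$ on the closed unit disc. Hence
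\[
p(z)=\prod_{i=1}^nz^d\,\tilde p(\lambda_i/z)
\]
is a monic multiple of $q$ of degree $nd$. By Parseval's identity, the squared moduli of its coefficients sum to at most $e^{4n/d}$. The sequence $f$ satisfies the recurrence given by $p$, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:halasz}
f_k^2\le(e^{4n/d}-1)\,f[k-nd,k),\qquad k\ge nd .
\end{equation}
The choice $d=\lfloor k/n\rfloor\ge k/(2n)$ gives~\eqref{eq:growth}.

For~\eqref{eq:point}, take $d=\lceil h\rceil\le3h/2$. Then $e^{4n/d}-1\le(4n/h)e^{2n}$. By~\eqref{eq:tail}, $f[k-nd,\infty)\le10^ne^{3n/2-k/h}f[0,\infty)$. It remains to insert these bounds in~\eqref{eq:halasz} and to note that $4n\,10^ne^{7n/2}\le e^{8n}$. \hfill$\square$

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}
Write $N=N_j(\varepsilon)$ and $\Phi=\min\{nj/\varepsilon,h\}$. Since $a_{0,j}=\infty$, we have $N\ge1$. We show that $N$ is at least an absolute multiple of each of $h\ln(1+\omega/\varepsilon)$, $n\Phi$ and $L\Phi$.

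\emph{Step 1.} For $f_l=r^l$, the inequality $a_{N,j}\le\varepsilon$ gives $r^{-2N}\ge1+(1-r^{2j})/\varepsilon$. Since $1-r^{2j}\ge1-e^{-2\omega}\ge\omega/2$,
\[
N\ge\frac h4\ln\Big(1+\frac{\omega}{2\varepsilon}\Big)\ge\frac h8\ln\Big(1+\frac\omega\varepsilon\Big).
\]

\emph{Step 2.} We have $h\ln(1+\omega/\varepsilon)\ge(\ln2)\min\{j/\varepsilon,h\}$. Thus Step~1 covers the term $n\Phi$ when $n\le3$. Let $n\ge4$ and $s=\lfloor(n-1)/3\rfloor$, so that $s\ge n/6$ and $s+1\ge n/3$. If $N>sh/4$, then $N\ge nh/24$, and we are done. Otherwise take
\[
f_l=l^sr^l\,U_s(l/N)^2,
\]
where $U_s$ is the Chebyshev polynomial of the second kind. Since $3s\le n-1$, we have $f\in{\cal E}(n,r)$.

The factor $l^sr^l$ is nondecreasing on $[0,sh/2]$, which contains $[0,2N]$. Moreover, $U_s(y)\ge s+1$ for $y\ge1$, and $U_s(y)^2\le\min\{(s+1)^2,1/(1-y)\}$ for $0\le y<1$. Hence
\[
\sum_{l<N}U_s(l/N)^4\le\int_0^\infty\!\min\Big\{(s+1)^4,\frac{N^2}{t^2}\Big\}dt=2N(s+1)^2 .
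\]
It follows that
\[
\varepsilon\ge a_{N,j}\ge\frac{\min\{j,N\}(s+1)^2}{2N}\ge\frac{\min\{j,N\}\,n^2}{18N}.
\]
Since $\varepsilon<n^2/18$, this forces $j<N$ and $N\ge n^2j/(18\varepsilon)$. In both cases $N\ge n\Phi/24$.

\emph{Step 3.} If $\mu<16$, then $L\le3n$, and Step~2 covers the term $L\Phi$. Let $\mu\ge16$, and put
\[
p=\Big\lfloor\min\Big\{\frac{nj}{100\varepsilon},h\Big\}\Big\rfloor,\qquad\lambda=1-\frac1p .
\]
Since $\varepsilon\le1/200$ and $h\ge2$, we have $p\ge2$. Also $p\ge\Phi/200$, $\lambda\le r$ and $1/4\le\lambda^p\le1/e$. Let $\nu$ be the largest odd integer not exceeding $\min\{n,p\}$, and take
\[
f_l=\lambda^lg_l,\qquad g_l=\sum_{|i|\le(\nu-1)/2}\cos(2\pi il/p).
\]
Then $f\in{\cal E}(n,r)$. The sequence $g$ has period $p$, and $g[0,p)=\nu p$. Therefore
\[
f[0,\infty)\le\nu p/(1-e^{-2})\le7\nu p/6 .
\]
For $0\le l\le p/(3\nu)$, every cosine is at least $1/2$, and $\lambda^{2l}\ge4^{-2/3}>1/3$. Thus $f[0,j)\ge(\nu^2/12)\min\{j,p/(3\nu)\}$.

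Let $k=p\lfloor\log_{16}\mu\rfloor$. Then $f_{k+l}=\lambda^kf_l$ and $\mu\lambda^{2k}\ge1$. Using $\nu\ge\min\{n,p\}/2$, we obtain
\begin{align*}
b_{k,j}&\ge\frac{f[0,j)}{2f[0,\infty)}\ge\frac1{28}\min\Big\{\frac{\nu j}{p},\frac13\Big\}\\
&\ge\frac1{84}\min\Big\{\frac{nj}{p},1\Big\}\ge\frac{100\varepsilon}{84}>\varepsilon .
\end{align*}
Hence $N>p\lfloor\log_{16}\mu\rfloor$, which is at least an absolute multiple of $L\Phi$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:cutoff}}\label{app:cutoff}
Put $\alpha=(1+r)/(1-r)$. This threshold is familiar from the Fourier coefficients of powers of a Blaschke factor~\cite{zarouf}.

Let $\alpha'>\alpha$. The logarithm of $\sigma(\xi)=\xi^{\alpha'}(1-r\xi)/(\xi-r)$ vanishes at $\xi=1$ and has derivative $\alpha'-\alpha>0$ there. Hence $\sigma:=\sigma(\xi)<1$ for some $\xi\in(r,1)$. For $k\ge\alpha'n$, Lemma~\ref{lem:power} applied to the shift gives $f[k,\infty)\le\sigma^{2n}f[0,\infty)$ on ${\cal E}(n,r)$. Thus $a_{k,\infty}\le\sigma^{2n}/(1-\sigma^{2n})$ and $b_{k,\infty}\le\mu\sigma^{2n}$. It follows that $\limsup_nN_\infty(\varepsilon)/n\le\alpha$.

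For the converse, let ${\cal B}(z)=(z-r)/(1-rz)$ and $\phi(z)=d^{-1/2}\sum_{i=0}^{d-1}z^i$. For $n>d$, define $f$ by
\[
\sum_{l\ge0}f_lz^l={\cal B}(z)^{n-d}\phi(z).
\]
Then $f\in{\cal E}(n,r)$, with $q=z^d(z-r)^{n-d}$, and $f[0,\infty)=1$. On the unit circle, $z{\cal B}'/{\cal B}=|{\cal B}'|$. Parseval's identity therefore gives, for fixed $d$,
\begin{multline*}
\lim_{n\to\infty}\sum_{l\ge0}(l/n-\alpha)^2f_l^2\\
=\frac1{2\pi}\int_{|z|=1}(|{\cal B}'(z)|-\alpha)^2|\phi(z)|^2\,|dz| .
\end{multline*}
Here $|\phi|^2$ is the Fej\'er kernel and $|{\cal B}'(1)|=\alpha$, so the right side tends to zero as $d\to\infty$. Let $0<\alpha''<\alpha$ and $k=\lfloor\alpha''n\rfloor$. By Chebyshev's inequality, we can choose $d$ so that $f[0,k)\le1/2$ for all large $n$. Then $a_{k,\infty}\ge1>\varepsilon$, and hence $\liminf_nN_\infty(\varepsilon)/n\ge\alpha''$. Letting $\alpha''\uparrow\alpha$ completes the proof. \hfill$\square$

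\end{document}
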